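# A Short Proof and a Correction of the Rates of ODE Solvers Used as Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero, Benosman and Pappas bound the number of steps that a one-step solver of order $\nu$ needs to reach $\varepsilon$-optimality on a flow with subexponential, exponential, or finite-time convergence. Their proof relies on a theory of long-time discretization errors. We replace that theory with an induction over time windows of fixed length. This proves the exponential and finite-time assertions in full and removes the logarithm from the former. The subexponential assertion cannot be proved as printed: it is false, even for Heun's method on a planar autonomous system. We prove its stated rate under a Lyapunov condition, which we verify for Nesterov's ODE and the rescaled gradient flow. Without this condition, we show that the worst case is $\exp(\Theta(\varepsilon^{-1/\delta}))$ steps for a flow with rate $t^{-\delta}$.

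## I. Introduction

Convergence rates are often easier to obtain for an ODE model of an optimization method than for the method itself [2], [3]. It is therefore useful to know how much of such a rate survives numerical integration. Zhang et al. [4] studied this question for Runge–Kutta discretizations of an accelerated flow. Romero, Benosman and Pappas [1, Thm. 1] stated an answer for general flows and general one-step schemes.

The proof in [1] compares the iterates with one exact trajectory over an interval that grows as $\varepsilon\to0$. For this it invokes three theorems of Viswanath [5], who controls the global error by a conditioning function and bounds that function through stability theory.

In this work, we observe that the iterates need not follow any one trajectory. They only need to make progress on each window of a fixed length, and on such a window the required error bound is the definition of order.

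The ingredients are classical. Restarting a finite-time error estimate goes back at least to Heywood and Rannacher [6]; see also [7] and the framework of Schuh and Souttar [8], which assumes that pairs of solutions contract. Kloeden and Lorenz [9] absorbed local errors with Lipschitz Lyapunov functions, and Grüne [10] related attraction rates to robustness under discretization. Halving a target at each stage is standard in restarted optimization methods [11].

Our contributions are the following.

1. We prove the exponential case by one triangle inequality per window, and improve its rate to $\mathcal O(\varepsilon^{-1/\nu})$. No linearization, converse Lyapunov theorem, or contraction between solutions is needed. The finite-time case takes a single window, as in [1].
2. We prove the subexponential rate by a similar induction, under an added hypothesis.
3. We show that some added hypothesis is unavoidable, and determine what the printed hypotheses do imply.

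*Structure of the paper.* Section II states the assertions of [1]. Section III contains the entire proof of the upper bounds, followed by applications. Section IV presents the counterexamples, which are verified in the Appendix. Section V concludes.

## II. Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with minimum $f^\star$ attained on a set $\mathcal X^\star\ne\emptyset$. Consider the system

$$\dot X=F(t,X),\qquad x=G(X),\qquad X(t_0)=X_0\in\mathbb R^m, \tag{1}$$

and a one-step scheme, explicit or implicit,

$$X_{k+1}=\Phi_{h_k}(t_k,X_k),\qquad h_k=t_{k+1}-t_k>0. \tag{2}$$

We write $\varphi_{t,s}(Y)$ for the value at time $t$ of the solution that equals $Y$ at time $s$. The standing hypotheses of [1, Thm. 1] are as follows.

**Assumption 1** (Regularity). The function $f$ is invex (its stationary points are minimizers) and has bounded gradient. The map $G$ is Lipschitz and sends equilibria of (1) into $\mathcal X^\star$. The field $F$ is piecewise continuous in $t$, and is $L$-Lipschitz and $C^\nu$ in $X$, with $\nu\ge2$. The scheme has order $\nu$ (Definition 1 below).

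Thus the gap $V(X):=f(G(X))-f^\star$ vanishes at equilibria and is $\ell$-Lipschitz for some $\ell>0$.

The stability notions are the usual ones. In particular, global exponential stability means that, for an equilibrium $X^\star$ and some $\gamma,\lambda>0$,

$$\|\varphi_{t,s}(Y)-X^\star\|\le\gamma e^{-\lambda(t-s)}\|Y-X^\star\|\quad\text{for all }Y\text{ and }t\ge s\ge t_0. \tag{3}$$

Under global finite-time stability, every solution reaches an equilibrium in finite time.

As in [1, Problem 1], the partition $t_0<\dots<t_N$ is ours to design. Let $N(\varepsilon)$ be the least $N$ for which some partition gives $V(X_N)\le\varepsilon$. All estimates of $N(\varepsilon)$ refer to $\varepsilon\to0$.

**Problem 1.** Under Assumption 1, prove or refute the three assertions of [1, Thm. 1]:

- **(i)** If (1) is globally asymptotically stable and $V(X(t))=\mathcal O((t-t_0)^{-\delta})$, then
$$N(\varepsilon)=\mathcal O\Big(\varepsilon^{-\left(\frac1\delta+\frac1\nu\left(1+\frac1\delta\right)\right)}\Big). \tag{4}$$
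- **(ii)** If (1) is globally exponentially stable, then $N(\varepsilon)=\mathcal O(\log(1/\varepsilon)\,\varepsilon^{-1/\nu})$.
- **(iii)** If (1) is globally finite-time stable, then $N(\varepsilon)=\mathcal O(\varepsilon^{-1/\nu})$.

## III. Combining Stability and Solver Accuracy on Fixed Windows

### A. Preliminaries: Order and the Cost of a Window

**Definition 1** (Order). The scheme has *order* $\nu$ if, for each $\tau>0$ and bounded set $B$, there are $K,\bar h>0$ with the following property. Started from $Y\in B$ at any time $s\ge t_0$, and run across $[s,s+\tau]$ with steps at most $h\le\bar h$, the scheme ends within $Kh^\nu$ of $\varphi_{s+\tau,s}(Y)$.

This is the accuracy bound $K(T-t_0)h^\nu$ of [1, Def. 3], with its uniformity in the initial data made explicit. Nothing is assumed about the growth of $K$ with $\tau$.

The definition also follows from the usual local error bound $Ch^{\nu+1}$, valid at all times on bounded sets. Indeed, by Grönwall's inequality the errors satisfy $e_{k+1}\le e^{Lh_k}e_k+Ch_k^{\nu+1}$, so $e_k\le C\tau e^{L\tau}h^\nu$. Here $C$ is taken on the ball of radius $1+e^{L\tau}\sup_B\|Y-X^\star\|$ about an equilibrium $X^\star$. By induction, the iterates stay in this ball when $h$ is small.

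Fix $\tau$ and $B$, and put $s_j=t_0+j\tau$. Let $Y_j$ be the numerical state at time $s_j$, with $Y_0=X_0$. Let $Z_j=\varphi_{s_{j+1},s_j}(Y_j)$ be the point to which the exact flow would carry it. Definition 1 gives a constant $c=c(\tau,B)$ such that, for $Y_j\in B$ and any $\eta>0$,

$$\|Y_{j+1}-Z_j\|\le\eta\quad\text{is achieved with at most } c\,(1+\eta^{-1/\nu})\text{ equal steps}. \tag{5}$$

We use no other property of the scheme.

### B. Main results

For assertion (i), we require the continuous-time rate to be witnessed by a Lipschitz function. This condition concerns only the continuous-time problem.

**Assumption 2** (Lipschitz certificate). There are $A,M,R>0$ and a function $W(t,X)\ge0$ with $W(t_0,X_0)=0$ such that:

1. $W$ is nonincreasing along every solution of the ODE;
2. each $W(t,\cdot)$ is $M$-Lipschitz on $\{\|X\|\le R+1\}$;
3. if $W(t,X)\le1$, then $\|X\|\le R$ and $V(X)\le W(t,X)+A(t-t_0)^{-\delta}$.

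**Theorem 1.** *Let Assumption 1 hold.*

- **(a)** *Under Assumption 2, the bound (4) holds, with a constant step size.*
- **(b)** *If (1) is globally exponentially stable, then $N(\varepsilon)=\mathcal O(\varepsilon^{-1/\nu})$. With a constant step size, $\mathcal O(\log(1/\varepsilon)\,\varepsilon^{-1/\nu})$ steps suffice.*
- **(c)** *If (1) is globally finite-time stable, then $N(\varepsilon)=\mathcal O(\varepsilon^{-1/\nu})$.*

*Proof.* **(a)** Take $\tau=1$, $B=\{\|X\|\le R\}$, and

$$J=\lceil(2A/\varepsilon)^{1/\delta}\rceil,\qquad \eta=\varepsilon/(2MJ).$$

We may assume $\varepsilon,\eta\le1$. Suppose that $j<J$ and $W(s_j,Y_j)\le jM\eta$, as holds for $j=0$. Then $W(s_{j+1},Z_j)\le jM\eta\le1$, so $Y_j,Z_j\in B$. By (5) and the Lipschitz bound,

$$W(s_{j+1},Y_{j+1})\le(j+1)M\eta.$$

By induction, $V(Y_J)\le JM\eta+AJ^{-\delta}\le\varepsilon$. The number of steps is $\mathcal O(J(J/\varepsilon)^{1/\nu})$, which is (4).

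**(b)** Choose $\tau$ with $\gamma e^{-\lambda\tau}\le1/4$. Put $r_j=2^{-j}\|X_0-X^\star\|$, and let $B$ be the closed ball of radius $r_0$ about $X^\star$. Use $\eta=r_j/4$ on window $j$. If $\|Y_j-X^\star\|\le r_j$, then (5) and (3) give

$$\|Y_{j+1}-X^\star\|\le\|Y_{j+1}-Z_j\|+\|Z_j-X^\star\|\le\frac{r_j}4+\frac{r_j}4=r_{j+1}.$$

Hence $V(Y_J)\le\varepsilon$ at the first $J$ with $\ell r_J\le\varepsilon$, and $J=\mathcal O(\log(1/\varepsilon))$. Summing a geometric series, the number of steps is at most

$$\sum_{j<J}c\big(1+(4/r_j)^{1/\nu}\big)=\mathcal O(\varepsilon^{-1/\nu}).$$

Using the last window's step size on all $J$ windows gives the constant-step bound.

**(c)** Use one window, long enough that $Z_0$ is an equilibrium, with $B=\{X_0\}$ and $\eta=\varepsilon/\ell$. ∎

**Remark 1** (Constants). In [1], the hidden constants are said to depend only on $\|\nabla f\|_\infty$, the initial gap, $\nu$ and the scheme. This clause holds for (ii) and (iii). Part (b) gives (ii) with constant $1$, once $\varepsilon$ is below a threshold depending on the problem. In (iii), backward uniqueness for a Lipschitz field forces $X_0$ to be an equilibrium, so in fact $N=0$. Our proof of (c) also covers non-Lipschitz fields that satisfy Definition 1. The constant in (a) depends on $A,M,\delta,\nu$ and $c$.

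**Remark 2** (Sets of equilibria). Part (b) remains true if $\|\cdot-X^\star\|$ is replaced throughout by the distance $d$ to the set of equilibria. Only $B$ changes. Since $\|F(t,X)\|\le Ld(X)$, the induction also gives $\|Y_{j+1}-Y_j\|\le(1+L\gamma/\lambda)r_j$. So we take the ball of radius $2(1+L\gamma/\lambda)r_0$ about $X_0$.

We now verify Assumption 2 in three settings, writing $y_+=\max(y,0)$.

**Example 1** (Flows with bounded sensitivity). In addition to the hypotheses of (i), suppose that the maps $\varphi_{t,s}$, $t\ge s$, have a common Lipschitz constant. This holds for gradient flows of convex functions and for uniformly stable linear systems. Take

$$W(s,Y)=\ell\sup_{t\ge s}\|\varphi_{t,s}(Y)-X(t)\|.$$

Conditions 1 and 2 are immediate. Condition 3 holds because $W(s,Y)\ge\ell\|Y-X(s)\|$ and the trajectory $X(\cdot)$ is bounded.

**Example 2** (Nesterov's ODE). Let $f$ be convex with $\mathcal X^\star$ bounded, so that its sublevel sets are bounded. Consider $\dot x=v$, $\dot v=-3v/t-\nabla f(x)$ for $t\ge t_0>0$. For $x^\star\in\mathcal X^\star$, the energy of [2],

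$$E=t^2V+2\|x-x^\star+tv/2\|^2,$$

satisfies $\dot E=2t\,(V-\langle\nabla f(x),x-x^\star\rangle)\le0$. Let $E_0$ be its initial value and take $W=t^{-2}(E-E_0)_+$. This function is nonincreasing along solutions and is Lipschitz on bounded sets, uniformly in $t$. Moreover,

$$V+2\|(x-x^\star)/t+v/2\|^2\le W+E_0t^{-2}.$$

When $W\le1$, this bounds $x$ and then $v$. So Assumption 2 holds with $\delta=2$, and (a) gives the rate $\mathcal O(\varepsilon^{-(\nu+3)/(2\nu)})$ of [1, Example 7].

**Example 3** (Rescaled gradient flow [3]). Let $\dot x=-\nabla f/\|\nabla f\|^{\frac{q-2}{q-1}}$. Suppose that $\mathcal X^\star$ is bounded and $\|\nabla f\|\ge\mu V^{\frac{p-1}p}$, with $\mu>0$ and $1<q<p$. Then

$$\dot V=-\|\nabla f\|^{\frac q{q-1}}\le-aV^{1+1/\delta},\qquad a=\mu^{\frac q{q-1}},\quad\frac1\delta=\frac{(p-1)q}{p(q-1)}-1.$$

Let $\dot b=-ab^{1+1/\delta}$ with $b(t_0)=V(x_0)$, so that $b(t)\le(\delta/a)^\delta(t-t_0)^{-\delta}$. The function $W=(V-b(t))_+$ is $\ell$-Lipschitz and decreases along solutions wherever it is positive. While $V>0$,

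$$\|\dot x\|=-\dot V/\|\nabla f\|\le-\frac p\mu\,\frac{d}{dt}V^{1/p}.$$

Integrating shows that every $x$ lies within $(p/\mu)V(x)^{1/p}$ of $\mathcal X^\star$, which gives Condition 3. Thus (a) yields the rate stated for $q<p$ in [1, Thm. 2].

## IV. The limits of asymptotic stability

The proof of (i) in [1] infers from asymptotic stability that the global error is $\mathcal O(Th^\nu)$, uniformly in the horizon $T$. This inference fails, and so does the assertion.

**Proposition 1.** *There is a planar, autonomous, globally asymptotically stable system with the following properties. Its cost is strictly convex, and Assumption 1 holds with Heun's method ($\nu=2$). Every solution has $V(X(t))=\mathcal O(t^{-1/11})$. Yet $N(\varepsilon)=\Omega(\varepsilon^{-18})$.*

For these parameters, (4) would give $\mathcal O(\varepsilon^{-17})$. The system is a spiral whose damping nearly vanishes on a sequence of circles. Explicit schemes are known to push weakly damped rotations outward (see, e.g., [12]), and here this forces very small steps near each circle.

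For time-varying systems, which (i) allows, the assertion fails for all $\delta$ and $\nu$. In that generality Grönwall's inequality is essentially optimal.

**Proposition 2.** *Assumption 1 and the hypotheses of (i) imply $\log N(\varepsilon)\le\mathcal O(\varepsilon^{-1/\delta})$. For every $\delta>0$ and integer $\nu\ge2$, some planar linear system and some scheme satisfy these hypotheses and have $\log N(\varepsilon)=\Omega(\varepsilon^{-1/\delta})$.*

Both lower bounds hold over all partitions, with no restriction on the step sizes.

## V. Conclusion and Future Work

Accuracy on windows of fixed length is enough to transfer continuous-time rates to one-step schemes. It gives assertions (ii) and (iii) of [1], the former without its logarithm. Assertion (i) is false as printed, but its rate holds whenever the flow has a Lipschitz certificate. We have not determined the exact worst case for autonomous systems without such a certificate, and leave this for future work.

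## Appendix

Both counterexamples use $G=\mathrm{id}$ and $f(x)=\sqrt{1+\|x\|^2}$ on $\mathbb R^2$. This cost is smooth and strictly convex, with $\|\nabla f\|\le1$. We have $V(x)\le\|x\|^2/2$, and $V(x)\le\varepsilon\le1$ implies $\|x\|^2\le3\varepsilon$.

### A. Proof of Proposition 1

*The system.* Identify $\mathbb R^2$ with $\mathbb C$, write $u=-\log|z|$, and set

$$w(u)=\frac1{1+e^{2u}},\qquad g(u)=10^{-8}\,w\,(\sin^2u+w^{20}),\qquad F(z)=(i-g(u))\,z,$$

with $F(0)=0$. Start from $z_0=1$ at $t_0=0$. Since $z=f(z)\nabla f(z)$, the system is gradient-based in the sense of [1].

From $w'=-2w(1-w)$ we get $g,g',g''=\mathcal O(w)$, and $w\le\min(1,|z|^2)$. The derivatives of $z\mapsto g(u)z$ of order $k\le2$ are therefore $\mathcal O(w|z|^{1-k})$. So $F$ is $C^2$, including at the origin, and globally Lipschitz. By Taylor's formula, Heun's method

$$z^+=z+\tfrac h2\big(F(z)+F(z+hF(z))\big)$$

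has local error $\mathcal O(h^3)$ on bounded sets.

Next, $\sqrt g$ is $10^{-4}$ times the norm of $(w^{1/2}\sin u,\;w^{21/2})$. These components have derivatives bounded by $2$ and $21$. Hence

$$0<g\le10^{-4},\qquad \sqrt g\ \text{ is }\ 10^{-2}\text{-Lipschitz in }u. \tag{6}$$

*The continuous rate.* Nonzero solutions satisfy $\dot u=g(u)>0$, so $|z|$ decreases to zero and the origin is globally asymptotically stable. Put $w_j=w(j\pi)$. The time taken to cross $[(j-1)\pi,j\pi]$ is at most

$$\frac{10^8}{w_j}\int_0^\pi\frac{du}{\sin^2u+w_j^{20}}=\frac{10^8\pi}{w_j^{11}\sqrt{1+w_j^{20}}}=\mathcal O(e^{22j\pi}).$$

Summing over $j$ gives $t=\mathcal O(e^{22u(t)})$. Thus $V\le e^{-2u}/2=\mathcal O(t^{-1/11})$.

*One numerical step.* We claim that, for every $z\ne0$ and every $h>0$, we have $z^+\neq0$ and

$$u^+-u\le80\,g(u)^{4/3},\qquad\text{where }u^+=-\log|z^+|. \tag{7}$$

Let $a=g(u)$, $d=\log|1+h(i-a)|$ and $b=g(u-d)$. Then

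$$\frac{z^+}z=1+ih-\frac{h^2}2-\frac h2(a+b)+\frac{h^2}2\big(ab-i(a+b)\big),$$

and consequently

$$|z^+/z|\ge\sqrt{1+h^4/4}-(h+h^2)(a+b).$$

If $h\ge1$, the square root is at least $1+h^2/9$ and the subtracted term is at most $4\cdot10^{-4}h^2$. Hence $u^+\le u$.

If $h\le1$, the square root is at least $1+h^4/9$. Also $-2a\le d\le h^2/2$, so (6) gives

$$b\le2a+2\cdot10^{-4}d^2\le3a+10^{-4}h^4.$$

Therefore

$$|z^+/z|\ge1+h^4/10-8ah\ge1-40a^{4/3}.$$

The last inequality follows by considering $h^3\ge80a$ and $h^3<80a$ separately. Since $40a^{4/3}\le1/2$, taking logarithms proves (7).

*Counting steps.* Let $H(u)=\int_0^u g^{-4/3}$. If $u^+>u$, then $u^+-u\le80a^{4/3}\le\sqrt a$. By (6), $\sqrt g\ge0.99\sqrt a$ on $[u,u^+]$. So any step increases $H$ by at most $80\cdot0.99^{-8/3}<100$, and $H(u_N)\le100N$.

Suppose that $V(z_N)\le\varepsilon$, with $\varepsilon$ small. Let $j\ge0$ be the largest integer with $j\pi+1\le u_N$. Then $w_j\le e^{-2j\pi}\le3e^{2\pi+2}\varepsilon$. On $[j\pi,\,j\pi+w_j^{10}]$ we have $g\le w_j^{21}$. It follows that

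$$100N\ge H(u_N)\ge w_j^{10}\,w_j^{-28}=\Omega(\varepsilon^{-18}).\qquad∎$$

### B. Proof of Proposition 2

*Upper bound.* Take $\tau=1$, and let $B$ be the closed unit neighborhood of the bounded trajectory $X(\cdot)$. Choose $J=\mathcal O(\varepsilon^{-1/\delta})$ with $V(X(s_J))\le\varepsilon/2$, and use $\eta=\varepsilon e^{-LJ}/(2\ell J)$ in (5). The errors $e_j=\|Y_j-X(s_j)\|$ obey $e_{j+1}\le e^Le_j+\eta$ as long as $e_j\le1$. For small $\varepsilon$, induction gives $e_j\le je^{Lj}\eta\le\varepsilon/(2\ell)\le1$ for $j\le J$. Thus $V(Y_J)\le\varepsilon$ after $\exp(\mathcal O(\varepsilon^{-1/\delta}))$ steps.

*Lower bound.* We use oscillating coefficients in the manner of Perron [13]. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. With $t_0=1$ and $X=(X^+,X^-)$, set

$$\theta_\pm(t)=t\,\psi(\pm\sin\log t),\qquad \dot X^\pm=-\Big(\frac\delta{2t}+\dot\theta_\pm(t)\Big)X^\pm,\qquad X_0=(1,1).$$

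The coefficients are smooth and bounded. Each coordinate of a solution is a constant multiple of $t^{-\delta/2}e^{-\theta_\pm(t)}$. So the origin is globally asymptotically stable, and every solution has $V=\mathcal O(t^{-\delta})$. Use the scheme

$$\Phi_h(t,X)=\varphi_{t+h,t}(X)+h^{\nu+1}(1,1),$$

which has order $\nu$ by Section III-A.

Suppose that $V(X_N)\le\varepsilon$, with $\varepsilon$ small, and put $T=t_N$. Choose the sign with $\pm\sin\log T\le0$, and write $\theta=\theta_\pm$, so that $\theta(T)=0$. The corresponding coordinate of $X_N$ is

$$T^{-\delta/2}+\sum_{k<N}h_k^{\nu+1}\,(t_{k+1}/T)^{\delta/2}\,e^{\theta(t_{k+1})}\le\sqrt{3\varepsilon}. \tag{8}$$

In particular, $T\ge(3\varepsilon)^{-1/\delta}$.

In each period, $\pm\sin$ is at least $1/2$ on an interval of length $2\pi/3>\log3$. So there is $S\in[e^{-3\pi}T,\,T/3]$ with $\theta(t)=t$ on $[S,3S]$, and $S\ge1$ for small $\varepsilon$. Some step $[t_k,t_{k+1}]$ covers at least a fraction $1/N$ of $[S,2S]$. For this step, $h_k\ge1/N$ and $t_{k+1}/T\ge e^{-3\pi}$. For small $\varepsilon$, (8) then forces

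$$h_k^{\nu+1}e^{\theta(t_{k+1})}<1.$$

Thus $h_k<1$, so $t_{k+1}\in[S,3S]$ and $\theta(t_{k+1})\ge S$. We conclude that

$$(\nu+1)\log N\ge S\ge e^{-3\pi}(3\varepsilon)^{-1/\delta}.\qquad∎$$
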